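# Spectral outliers determine the global dynamics of random recurrent networks with correlated low-rank structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a random recurrent network through a few feedback loops adds a low-rank component that is correlated with the random connectivity. Schuessler et al. predicted from mean field theory that the real outliers of the resulting spectrum determine the fixed points and their local stability. We prove this prediction for any fixed rank and extend it to the whole phase portrait. Suppose that the random part has spectral radius below one and that the outliers are generic. With probability tending to one, each real outlier larger than one generates exactly one pair of fixed points. Each complex pair $\alpha\pm i\beta$ with $\alpha>1$ generates exactly one periodic orbit, whose period tends to $2\pi\alpha/\beta$. Every trajectory of the finite network converges to one of these states or to the origin, and almost every trajectory selects the rightmost outlier.

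## I. Introduction

A common way to train a recurrent network is to keep its random connections fixed and adjust a readout that is fed back into it [1,2]. The connectivity is then the sum of a random matrix and a low-rank matrix that depends on it. One would like to read off the long-time behavior of such a network from its connectivity.

Mean field theory describes purely random networks [3], networks with an independent low-rank part [4], and the local stability of trained feedback loops [5]. Schuessler, Dubreuil, Mastrogiuseppe, Ostojic and Barak [6] treated correlated Gaussian structure of rank one and two. They associated a fixed point with each real outlier larger than one, and expressed its stability through ratios of outliers. Their derivation is local and assumes that the fixed point has Gaussian statistics. For complex outliers, they observed a limit cycle in simulations.

Beiran et al. [7] studied arbitrary rank in the absence of a random part, where the mean field dynamics are finite dimensional. They obtained the oscillation frequency and identified the attractor with the eigenvalue of largest real part. With a random part, the available rigorous results are of a different kind. Dynamical mean field limits hold on bounded time intervals for independently drawn initial conditions [8,9]. Without structure and below the transition to chaos, fixed points away from the origin are exponentially unlikely [10], as anticipated in Ref. [11]. To our knowledge, no earlier result determines the long-time dynamics of a random network once low-rank structure has destabilized the origin.

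Here we determine these dynamics throughout the range $g<1$ of the random strength. There are two main obstacles. First, the random part stores past activity in infinitely many directions, and this memory acts back on the gain, so a limit cycle need not obviously be unique or stable. Second, a statement about all trajectories must cover infinite times and initial conditions that depend on the connectivity. We overcome the first with an explicit contraction estimate and the second with a likelihood argument.

## II. Network model

We consider $N$ rate units,

$$\dot x=-x+W\phi(x),\qquad W=J+\tfrac1N MU^T,\qquad \phi=\tanh. \tag{1}$$

The entries of $J\in\mathbb R^{N\times N}$ and $M\in\mathbb R^{N\times R}$ are independent, with laws $\mathcal N(0,g^2/N)$ and $\mathcal N(0,1)$. The rank $R$ and the strength $g>0$ are fixed. Vectors carry the scalar product $(x,x')=x^Tx'/N$ and its norm. Accordingly, $U^*=U^T/N$.

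The readout is the rank-$R$ version of the construction in Ref. [6]:

$$U=\sum_{k\ge0}g^{-2k}J^kM\theta_k^T+o(1). \tag{2}$$

Here the $\theta_k$ are real $R\times R$ matrices with $\|\theta_k\|\le Cg_0^k$ for some $g_0<g$. The error is arbitrary, provided that its column norms tend to zero in probability. The $\theta_k$ are the limits of the overlaps $U^*J^kM$.

Equation (2) covers the truncated, exponential and least-square readouts of Ref. [6]. An independent Gaussian component of a readout is included by giving $M$ an extra column whose own readout is zero.

## III. Linear dynamics around the origin

Define

$$\Theta(z)=\sum_{k\ge0}\theta_kz^{-k-1},\qquad F(z)=\det[1-\Theta(z)]. \tag{3}$$

We call the zeros of $F$ in $|z|>g$ the *outliers*. There are finitely many. The eigenvalues of $W$ in $|z|>g$ converge to them in probability, with multiplicities (Appendix D). Convergence of eigenvalues in an open region always refers to its compact subsets. For ranks one and two, $F=0$ is the outlier equation of Ref. [6]. For independent perturbations, see Ref. [12].

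## IV. Non-trivial fixed points

### A. Mean field theory

Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian variables. Let $L^2$ be the space of their square-integrable functions and $H\subset L^2$ their closed linear span. An element of $L^2$ stands for the entry of a vector at a typical neuron.

As $N\to\infty$, the columns of $M$ become $\xi_1,\dots,\xi_R$. The matrix $J$ becomes $gV$, where $V:L^2\to H$ is an isometry whose range is orthogonal to those columns (Appendix A). The mean field dynamics form an autonomous equation in $H$,

$$\dot h=-h+gV\phi(h)+MU^*\phi(h). \tag{4}$$

Its right side is smooth, because all moments are comparable on $H$. Brackets denote expectations, and we write

$$\Delta=\|h\|^2,\quad a=\langle\phi'(h)\rangle,\quad b=\frac1a,\quad v=\langle\phi(h)^2\rangle=1-a,\quad \mu=-\frac{2\Delta}{a}\frac{da}{d\Delta}.$$

These are all functions of $\Delta$, and $a$ decreases from one to zero.

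The columns of $V^kM$, $k\ge0$, are orthonormal. Their closed span $E$ contains the columns of $U$. Split $h=y+w$, with $y\in E$ and $w\in E^\perp=H\ominus E$. The map $V$ preserves $E$ and sends $L^2\ominus E$ into $E^\perp$. By Gaussian integration by parts, the projection of $\phi(h)$ on $H$ is $ah$. Hence

$$\dot y=-y+aAy,\qquad \dot w=-w+gV[\phi(h)-ay], \tag{5}$$

where $A$ is the restriction of $gV+MU^*$ to $E$. The eigenvalues of $A$ in $|z|>g$ are the outliers.

### B. Stability of fixed points

**Theorem 1.** Let $\lambda>\max(1,g)$ be a simple real outlier, and define $\Delta$ by $a=1/\lambda$. Assume $r=g\langle\phi'^2\rangle^{1/2}<1$, which is automatic for $g\le1$. With probability tending to one, Eq. (1) has a pair of fixed points $\pm x$ with $\|x\|^2\to\Delta$ and mean slope tending to $1/\lambda$.

In $|\gamma|>r$, the eigenvalues of the stability matrix $W\operatorname{diag}\phi'(x)$ converge, with multiplicities, to those of the following numbers that lie there:

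1. the ratios $\lambda'/\lambda$, where $\lambda'$ runs over the other outliers;
2. the roots $\gamma_\pm$ of

$$\gamma^2-\Big(1+q-\mu\frac{\Delta-g^2v}{\Delta}\Big)\gamma+q=0,\qquad q=\frac{g^2a\mu}{2\Delta}. \tag{6}$$

Moreover, $|\gamma_\pm|<1$.

These formulas were derived by mean field theory in Ref. [6] for $R\le2$. There the bulk radius and the bound on $\gamma_\pm$ were checked numerically. We prove the theorem in Appendix D.

## V. Limit cycles and global dynamics

### A. The phase portrait

We call the outliers *generic* if:

- none has real part one;
- those with real part larger than one are simple and, apart from complex conjugation, have distinct real parts.

List the latter, one from each conjugate pair, as

$$\lambda_j=\alpha_j+i\beta_j,\qquad \beta_j\ge0,\qquad \alpha_1>\dots>\alpha_K>1.$$

Our main result is the following.

**Theorem 2.** Let $0<g<1$ and let the outliers be generic. With probability tending to one, the finite network (1) has invariant sets $\Gamma_1,\dots,\Gamma_K$ with these properties.

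(i) If $\beta_j=0$, then $\Gamma_j$ is the pair of fixed points in Theorem 1. If $\beta_j>0$, then $\Gamma_j$ is a periodic orbit. Its period tends to $2\pi\alpha_j/\beta_j$, and its slope, averaged over neurons and time, tends to $1/\alpha_j$.

(ii) The origin and all $\Gamma_j$ are hyperbolic. The unstable exponents of $\Gamma_j$ (Floquet exponents if $\beta_j>0$) converge to

$$\frac{\lambda}{\alpha_j}-1,\qquad \lambda\text{ an outlier with }\operatorname{Re}\lambda>\alpha_j. \tag{7}$$

In particular, only $\Gamma_1$ is stable.

(iii) For every $x(0)\in\mathbb R^N$, the trajectory converges to the origin or to one of the $\Gamma_j$. If $K\ge1$, Lebesgue-almost every trajectory converges to $\Gamma_1$.

Thus the network has no other fixed points or periodic orbits, and no quasiperiodic or chaotic invariant motion.

### B. Outline of the proof

In the time $\tau=\int a\,dt$, the first equation in (5) gives $y=e^{-t}e^{\tau A}y(0)$. The direction of $y$ therefore follows a linear flow and approaches the eigenspace of the rightmost outlier present in $y(0)$.

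What remains is the amplitude of $y$, which is coupled to $w$ through the gain. We bound the amplitude a priori and show that the coupled system contracts for all $g<1$ and all complex outliers (Appendices E and F). This gives the phase portrait of Eq. (4).

We then show that every trajectory of the finite network, whatever its starting point, comes close to the mean field states (Appendix G). Finally, hyperbolicity turns this approximate description into exact fixed points and periodic orbits (Appendices B, C and H).

## VI. Discussion

The relation between outliers and fixed points in Ref. [6] is part of a correspondence that covers all long-time behavior. Complex outliers take part on the same footing as real ones, and the ratio rule for stability becomes Eq. (7). The period agrees with the one found without a random part [7]. The random part thus influences the period only through the position of the outlier.

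One consequence concerns computation. However large its rank, a generic correlated Gaussian structure with $g<1$ supports only one attractor, up to the symmetry $x\to-x$. Storing several memories requires leaving this class, for example through non-Gaussian readouts [5] or several populations [7].

Our results give no rate of convergence in $N$. The contraction estimate uses specific properties of $\tanh$, and degenerate outliers are excluded. For $g\ge1$ we obtain only the local statement of Theorem 1. The global dynamics in that range remain open.

## Appendix A: Construction of the mean field limit

Choose an orthonormal basis $e_1,e_2,\dots$ of $L^2$ made of products of Hermite polynomials, ordered so that $e_j$ involves only $\xi_1,\dots,\xi_{R+j-1}$. Set $Ve_j=\xi_{R+j}$.

In the finite network, let $\xi^N_1,\dots,\xi^N_R$ be the columns of $M$. Define recursively $e_j^N=e_j(\xi_1^N,\dots)$, entrywise, and $\xi^N_{R+j}=Je^N_j/g$. Let $Q_l$ be the orthogonal projection on the span of $e_1^N,\dots,e_l^N$.

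We use Gaussian conditioning, as in Refs. [13,14]. Given $\xi^N_1,\dots,\xi^N_{R+l}$, the matrix $J(1-Q_l)$ has the law of $J'(1-Q_l)$, where $J'$ is an independent copy of $J$. By induction, the $e_j^N$ are asymptotically orthonormal and

$$\xi_l^N=\zeta_l+\sum_{i\le l}o(1)\zeta_i,$$

with independent standard Gaussian vectors $\zeta_i$. Averages over neurons of continuous functions of polynomial growth therefore converge to Gaussian expectations.

We also use the theorem of Bai and Yin [15]: for fixed $k$, $\|J^k\|\le(k+1)g^k+o(1)$ in probability. By submultiplicativity, for any $g'>g$ and with probability tending to one, $\|J^k\|\le Cg'^k$ for all $k$. This controls the tail of Eq. (2).

**Conventions.** The proofs use countably many statements about $(J,M,U)$, each holding in probability. Every subsequence has a further subsequence along which they all hold almost surely, and we fix such a realization. It then suffices to prove each conclusion, with any fixed tolerance, for *most* $N$, meaning for a set of $N$ in an arbitrary free ultrafilter. Limits in $N$ are taken along this ultrafilter.

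Let $\mathcal X$ be the Hilbert space of bounded sequences $(x_N)$ modulo those with $\lim\|x_N\|=0$. This is the ultraproduct [16], and we say that a sequence *represents* its class. The maps $J$, $W$, $\phi$ and the flow $\Phi_t$ of Eq. (1) act on $\mathcal X$, since they are Lipschitz uniformly in $N$.

The construction above embeds $L^2$ isometrically in $\mathcal X$, compatibly with $\phi$. On $L^2$ we have $J=gV$, and $U=\sum_k g^{-k}V^kM\theta_k^T$. Thus $H$ is an invariant subspace of $\mathcal X$, and the flow on it is Eq. (4).

## Appendix B: Products of connectivity and slopes

Below, $D_j$ denotes a diagonal matrix with entries in $[0,1]$, which may depend on $J$. Put $\Pi=JD_k\cdots JD_1$.

**Lemma 1.** Let $0<r<r'$. There is a constant $C$, and for each $k$ a number $\delta>0$, such that:

(a) If $h_j\in H$, $g\|\phi'(h_j)\|\le r$, and the diagonal of $D_j$ is within $\delta$ of $\phi'(h_j)$ in $\mathcal X$, then $\|\Pi\|\le Cr'^k$ on $\mathcal X$.

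(b) If $r=g$, then for large $N$ and all $D_j$,
$$\|\Pi\|_4:=[N^{-1}\operatorname{tr}(\Pi\Pi^T)^2]^{1/4}\le Cr'^k.$$

*Proof.* Fix $r_1\in(r,r')$ and $n=\min(N,\lceil Nr_1^2/g^2\rceil)$. First replace the $D_j$ by deterministic matrices $B_j$ with $\|B_j\|\le1$ and $\operatorname{tr}B_jB_j^T\le n$.

Wick's formula writes $\mathbb E\operatorname{tr}(\Pi\Pi^T)^p$ as a sum, with positive weights, of products of traces of words in the $B_j$ and $B_j^T$. No word has length one, because a pairing joins row indices of $J$ to row indices and column indices to column indices. An empty word has trace $N$, and any other word has trace at most $n$ in modulus. The moment is therefore largest when all $B_j$ equal a coordinate projection $Q$ of rank $n$.

In that case $\|\Pi\|\le\|J\|\,\|(QJQ)^{k-1}\|\le2gkr_1^{k-1}+o(1)$ by the Bai–Yin theorem. On the convex set $\|J\|\le3g$, the norm of $\Pi$ is Lipschitz in $J$. Gaussian concentration and the Gaussian tail of $\|J\|$ extend the last bound to the moment of order $2p$, with $p=\lceil\log^2N\rceil$. Since $N^{1/2p}\to1$, the same bound holds for $\mathbb E\|\Pi\|$ with general $B_j$. A second use of concentration gives

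$$\mathbb P\big(\|\Pi\|>C_1kr_1^k,\ \|J\|\le3g\big)\le e^{-c_kN}, \tag{B1}$$

with $C_1$ independent of $k$.

For (b), the Lipschitz constant of $\|\Pi\|_4$ in the Frobenius norm of $J$ is $O(N^{-1/4})$. The corresponding probability is therefore $e^{-c_kN^{3/2}}$. A union bound over a net of $e^{O(N)}$ choices of the $D_j$ proves (b).

For (a), approximate the $h_j$ within $\delta$ by rational combinations of $\xi_1,\dots,\xi_{R+l}$, and condition on the vectors $\xi^N_1,\dots,\xi^N_{R+l}$. A diagonal within $2\delta$ of a given vector differs from it by more than $\sqrt\delta$ in at most $4\delta N$ entries. Such diagonals have a $\sqrt\delta$-net in operator norm of size $e^{\epsilon(\delta)N}$, where $\epsilon(\delta)\to0$.

Apply Eq. (B1) to $B_j=(1-Q_l)D_j$, with $D_j$ in the net. For small $\delta$, independent of $l$, products of $j\le k$ factors $J^\perp D_i$, where $J^\perp=J(1-Q_l)$, have norm at most $2C_1jr_1^j$. Now expand

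$$\Pi=J^\perp D_k\cdots J^\perp D_1+\sum_{j=1}^k(JD_k\cdots JD_{j+1})\,JQ_lD_j\,(J^\perp D_{j-1}\cdots J^\perp D_1).$$

In $\mathcal X$, the operator $JQ_l$ has norm $g$ and range in $H$. For $h,u\in H$,

$$\|\phi'(h)u\|\le\|\phi'(h)\|\,\|u\|. \tag{B2}$$

To see this, split $u$ into a multiple of $h$ and an independent part, and use that $h^2$ and $\phi'(h)^2$ are negatively correlated. Since $u$ is Gaussian, Hölder's inequality also gives $\|(D_j-\phi'(h_j))u\|\le2\sqrt\delta\|u\|$.

The first bracket in the sum therefore has norm at most $r^{k-j}+O_k(\sqrt\delta)$ on $H$. Hence $\|\Pi\|\le C_2k^2r_1^k$ for small $\delta$. ∎

We record a consequence for $g<g'<1$. At finite $N$, the propagator of $\dot u=-u+JD(t)u$ is

$$O(t)=e^{-t}\sum_k\int_{0<t_1<\dots<t_k<t}JD(t_k)\cdots JD(t_1)\,dt_1\cdots dt_k.$$

Use Lemma 1(a) for finitely many terms and $\|J\|\le3g$ for the rest. For every $T$ there is then a $\delta>0$ such that

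$$\|O(t)\|\le Ce^{-(1-g')t}\quad\text{on }\mathcal X,\qquad t\le T, \tag{B3}$$

whenever $D(t)$ stays uniformly within $\delta$ of $\phi'(h(t))$ for a continuous curve $h(t)\in H$. The constant $C$ does not depend on $T$.

## Appendix C: From the limit to finite networks

We consider three kinds of maps $P_N$, with a limit $P$ that has a fixed point $p\in H$:

1. $P_N(x)=W\phi(x)$, for which we put $\bar r=g\|\phi'(p)\|$;
2. for $g<1$, the time-one map near an equilibrium, with $\bar r=e^{-(1-g)}$;
3. for $g<1$, the return map near an orbit of period $T$, with $\bar r=e^{-(1-g)T}$.

In the third case the section is a transversal hyperplane with normal in $H$, and all spaces are intersected with it. The vector fields are uniformly Lipschitz, so $P_N$ is defined on a ball of radius independent of $N$.

Suppose that $x_N$ and $x_N'$ both represent $p$. Replacing slopes by difference quotients gives $P_Nx_N'-P_Nx_N=\mathcal L_N(x_N'-x_N)$. In the third case, $\mathcal L_N$ includes the projection on the section along the averaged vector field, which represents $\dot p\in H$. We call the limit $\mathcal L$ a *secant operator*. Jacobians are a special case.

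The difference quotients represent the slopes of the limiting trajectory. Hence $\mathcal L$ preserves $H$ and equals $DP(p)$ there. The feedback and the projection move vectors only along $H$. By Lemma 1(a) and Eq. (B3), a product of $k$ secant operators thus has norm at most $Cr'^k$ on $\mathcal X/H$, for any $r'>\bar r$.

**Lemma 2.**

(a) If $\bar r<1$ and $1\notin\operatorname{spec}DP(p)$, then $P_N$ has a fixed point representing $p$.

(b) Consider an open subset of $|z|>\bar r$ in which the spectrum of $DP(p)$ consists of isolated eigenvalues of finite multiplicity. At a fixed point representing $p$, the eigenvalues of $DP_N$ in this subset converge to them, with multiplicities.

(c) If $\bar r<1$ and $DP(p)$ has no spectrum on the unit circle, then two doubly infinite orbits of $P_N$ that stay within $o(1)$ of $p$ coincide for most $N$.

*Proof.* If $|z|>\bar r$ and $z\notin\operatorname{spec}DP(p)$, then $z-\mathcal L$ is invertible on $H$ and on $\mathcal X/H$, hence on $\mathcal X$.

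(a) Let $p_N$ represent $p$. There are $\delta,c>0$ such that, for most $N$, the map $1-P_N$ multiplies distances by at least $c$ on the $\delta$-ball around $p_N$. Otherwise a diagonal choice of pairs would give a secant operator with $\mathcal Lu=u$ and $\|u\|=1$.

By invariance of domain, the image of this ball contains the ball of radius $c\delta$ around $p_N-P_Np_N=o(1)$. It therefore contains zero, whose preimage is within $o(1)$ of $p_N$.

(b) On compact sets that avoid the limiting eigenvalues, the resolvents of $DP_N$ are bounded for most $N$. The Riesz projections pass to the limit, and so do their ranks. The limiting projections vanish on $\mathcal X/H$.

(c) Otherwise, divide the difference of the orbits by its supremum, and shift the index so that its norm at step zero is at least $1/2$. This gives a bounded sequence $u_{k+1}=\mathcal L_ku_k$, $k\in\mathbb Z$, with $u_0\ne0$. Contraction on $\mathcal X/H$ forces $u_k\in H$. Hyperbolicity of $DP(p)$ then forces $u_k=0$, a contradiction. ∎

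## Appendix D: Stability eigenvalues

We use the Weinstein–Aronszajn formula [17]. Outside the spectral disk of an operator $\mathcal T$, the eigenvalues of a finite-rank perturbation $\mathcal T+MB$ are the zeros of $\det[1-B(z-\mathcal T)^{-1}M]$, with multiplicities. Since $U^*(z-gV)^{-1}M=\Theta(z)$, this identifies the outliers with the eigenvalues of $A$, and of $W$ on $H$. Lemma 2(b) at $p=0$ proves the claim of Sec. III.

*Proof of Theorem 1.* The Gaussian Poincaré inequality gives $g^2v\le r^2\Delta<\Delta$. Choose $\kappa\in\mathbb R^R$ with $\Theta(\lambda)\kappa=\kappa$ and $|\kappa|^2=\Delta-g^2v$.

The map $h\mapsto gV\phi(h)+M\kappa$ preserves the sphere $\|h\|^2=\Delta$ in $H$. Let $c_n$ be the Hermite coefficients of $\phi$ at this variance. For two points on the sphere with correlation $\varrho$,

$$\|\phi(h)-\phi(h')\|^2=2\sum_n c_n^2(1-\varrho^n)\le2(1-\varrho)\sum_n nc_n^2=\langle\phi'^2\rangle\|h-h'\|^2.$$

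The map is thus a contraction. Its fixed point $h$ has $y=\lambda(\lambda-gV)^{-1}M\kappa$. Therefore $U^*\phi(h)=aU^*y=\kappa$, and $h$ is an equilibrium of Eq. (4).

By Eq. (B2), $\mathcal T=gV\phi'(h)$ has norm at most $r$ on $H$. For $u\in H$,

$$(h,\mathcal Tu)=g^2\langle\phi\phi'u\rangle=q\,(h,u),$$

so $0<q\le r$. For $|\gamma|>r$ and $c\in\mathbb C^R$, put $u=(\gamma-\mathcal T)^{-1}Mc$. Then

$$\sigma:=\frac{(h,u)}\Delta=\frac{\kappa^Tc}{\Delta(\gamma-q)}.$$

Differentiating $ah$ shows that the projection of $\phi'(h)u$ on $E$ is $f=a(u_E-\mu\sigma y)$, where $u_E$ is the projection of $u$. Also $\gamma u_E=gVf+Mc$. Since $|\lambda\gamma|>\lambda r\ge g$, we may solve for $f$:

$$f=(\lambda\gamma-gV)^{-1}(Mc-\gamma\mu\sigma y).$$

The resolvent identity gives $U^*(\lambda\gamma-gV)^{-1}y=[1-\Theta(\lambda\gamma)]\kappa/(\gamma-1)$. Hence

$$c-U^*f=[1-\Theta(\lambda\gamma)]\Big[c+\frac{\gamma\mu\,\kappa\kappa^Tc}{\Delta(\gamma-1)(\gamma-q)}\Big].$$

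The perturbation determinant is therefore

$$F(\lambda\gamma)\,\frac{(\gamma-\gamma_+)(\gamma-\gamma_-)}{(\gamma-1)(\gamma-q)}.$$

The pole at one cancels the simple zero of $F$ at $\lambda$.

We have $0<q<1$ and $0<\mu|\kappa|^2/\Delta<1$, because $0<\mu<1$ (Appendix E). The middle coefficient in Eq. (6) is thus smaller than $1+q$ in modulus, which implies $|\gamma_\pm|<1$. In particular, one is not in the spectrum. Lemma 2(a,b) for the map $W\phi$ completes the proof. ∎

## Appendix E: Gaussian averages of the nonlinearity

Define

$$\chi(x)=1-\frac{x\phi'(x)}{\phi(x)}=\sum_{n\ge1}\frac{2\phi(x)^{2n}}{4n^2-1}.$$

This function increases with $|x|$ and satisfies $\frac23\phi^2\le\chi<1$. Integration by parts gives

$$\langle h\phi\rangle=a\Delta,\qquad \langle h\phi\chi\rangle=a\Delta\mu,\qquad \langle h\phi\phi'\rangle=a\mu/2. \tag{E1}$$

So $\mu$ is the mean of $\chi$ under the Gaussian measure reweighted by $h\phi$, and $0<\mu<1$.

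**Lemma 3.** For every $\Delta>0$,

$$a^2\Delta\le v\le a\Delta,\qquad \tfrac23v\le\mu\le2v, \tag{E2}$$

$$\|\phi-ah\|^2\le\tfrac16\Delta(1-a^2), \tag{E3}$$

$$\langle h\phi\,(\chi-\mu)^2\rangle\le\tfrac27(b-1)\mu. \tag{E4}$$

In particular, $(b-1)/\Delta$ is nonincreasing, since this is equivalent to $\mu\le2v$.

*Proof.* The first two inequalities follow from Cauchy–Schwarz and $\phi^2\le h\phi$. Both $h\phi$ and $\chi$ increase with $|h|$, so $\mu\ge\langle\chi\rangle\ge\frac23v$.

The product formula for $\cosh$ shows that $\phi'(x)=\mathbb E e^{-sx^2/2}$ for a positive random variable $s$. With $X=(1+s\Delta)^{-1/2}$, we have $a=\mathbb EX$ and $a(1-\mu)=\mathbb EX^3\ge a^3$. Hence $\mu\le1-a^2\le2v$.

The function $\phi-ah$ contains only Hermite orders three and higher. Thus

$$\|\phi-ah\|^2\le\tfrac13\Delta\operatorname{Var}\phi'\le\tfrac13\Delta\,a(1-a),$$

which gives Eq. (E3).

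For Eq. (E4) we use the Brascamp–Lieb inequality [18]: under a density $e^{-\mathcal V}$ on the line with $\mathcal V''>0$, one has $\operatorname{Var}f\le\mathbb E[f'^2/\mathcal V'']$. In the variable $\log x$, with $x=|h|$, the reweighted measure has $\mathcal V''=2x^2/\Delta+x\chi'\ge2x^2/\Delta$. Therefore

$$\langle h\phi(\chi-\mu)^2\rangle\le\tfrac12\Delta\langle h\phi\chi'^2\rangle.$$

We claim that $\chi'^2\le\frac87\phi'$. With $S=\sinh x$ and $C=\cosh x$, this reads

$$x\cosh2x-SC\le\sqrt{8/7}\,S^2C,\qquad x\ge0.$$

Both sides vanish at zero. Comparing derivatives, it suffices that $14x^2\le(3C-1/C)^2$. This holds because

$$(3C-1/C)^2\ge9C^2-6\ge28(C-1)\ge14x^2.$$

By Eq. (E1), the left side of Eq. (E4) is thus at most $\frac27a\Delta\mu$. Finally, $a\Delta\le v/a=b-1$. ∎

## Appendix F: Global dynamics of the mean field equation

Assume the hypotheses of Theorem 2. For $j\le K$, let $E_j$ be the real eigenspace of $A$ for $\lambda_j,\bar\lambda_j$. Let $E_{K+1}$ be the complementary spectral subspace of $E$, on which the spectrum has real part below one. By Eq. (5), the spaces

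$$H_j=E_j\oplus\dots\oplus E_{K+1}\oplus E^\perp$$

are invariant. Trajectories are bounded, so the times $t$ and $\tau=\int a\,dt$ are comparable.

**Lemma 4.** The origin is globally exponentially stable in $H_{K+1}$. For $j\le K$, the space $E_j\oplus E^\perp$ contains a pair of equilibria ($\beta_j=0$) or a periodic orbit ($\beta_j>0$), denoted $\Gamma_j^\infty$. This set is hyperbolic in $H$, is locally exponentially stable in $H_j$, and attracts every point of $H_j\setminus H_{j+1}$. Its period, mean slope and unstable exponents are the limits stated in Theorem 2.

*Proof.* In $H_{K+1}$, the vector $y=e^{-t}e^{\tau A}y(0)$ decays exponentially, because $\tau\le t$. So does $w$, because

$$\tfrac d{dt}\|w\|\le-(1-g)\|w\|+g\|y\|. \tag{F1}$$

Now fix $j\le K$, drop the index, and put $\nu=\alpha-1>0$. For $0\ne y\in E_j$, write $y=e^\rho\hat y(\tau)$ with $\hat y=e^{\tau(A-\alpha)}\hat y_0$. Then $\hat y$ is constant or has period $2\pi/\beta$, and

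$$\partial_\tau\rho=\alpha-b,\qquad \partial_\tau w=-bw+gV[b\phi(h)-y]. \tag{F2}$$

Consider all solutions with initial data $(\rho,w)$ in a bounded convex set. Their $\rho$ is uniformly bounded above. Upper limits below refer to suprema over this family.

*Step 1: amplitude bound.* Let $\bar\Delta=\limsup\Delta$. Since $\phi-ay$ is the orthogonal sum of $aw$ and $\phi-ah$, Eqs. (5) and (E3) give

$$\tfrac d{dt}\|w\|^2\le-\|w\|^2+g^2\|\phi-ay\|^2\le-(1-g^2a^2)\big(\|w\|^2-\Delta/6\big).$$

Hence $\limsup\|w\|^2\le\bar\Delta/6$ and $\limsup\|y\|^2\ge5\bar\Delta/6$.

Take $\Delta_1>\bar\Delta$ and $k_1=(b(\Delta_1)-1)/\Delta_1$. By Lemma 3, eventually $b-1\ge k_1\|y\|^2$, and so

$$\partial_\tau e^{-2\rho}\ge-2\nu e^{-2\rho}+2k_1\|\hat y\|^2.$$

Each coordinate of $\hat y$ is a sinusoid. With $\tan\psi=\beta/\nu$,

$$\int_0^\infty2\nu e^{-2\nu s}\cos^2(\vartheta-\beta s)\,ds=\tfrac12\cos^2\vartheta+\tfrac12\cos^2(\vartheta-\psi)\ge\tfrac12\cos^2\vartheta.$$

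Integration therefore gives $e^{-2\rho}\ge k_1\|\hat y\|^2/2\nu-o(1)$, that is, $k_1\limsup\|y\|^2\le2\nu$. Letting $\Delta_1\downarrow\bar\Delta$ yields $b(\bar\Delta)-1\le12\nu/5$. After a time common to the whole family,

$$0<\omega:=\frac{b-1}\nu\le\frac52. \tag{F3}$$

*Step 2: contraction.* Linearize Eq. (F2) at fixed $\tau$. Put $s=\delta\rho$ and $u=\delta w-sw$, so that $\delta h=sh+u$. Write $u=eh+u_\perp$ with $u_\perp\perp h$, and put $\sigma=s+e$. Then $\delta b=b\mu\sigma$. In the time $t$ of the base solution,

$$\dot s=-\mu\sigma,\qquad \dot u=-u+gVf,\qquad f=\phi'u_\perp+\phi\,[e+\sigma(\mu-\chi)].$$

The variable $u_\perp$ is independent of $h$. Using $\phi'^2\le\phi'$, $\phi^2\le h\phi$, and Eqs. (E1) and (E4), we find

$$\|f\|^2\le a\|u_\perp\|^2+a\Delta e^2+\tfrac27(b-1)\mu\sigma^2.$$

Consequently,

$$\tfrac d{dt}\|u\|^2\le-\|u\|^2+\|f\|^2\le-v\|u\|^2+\tfrac27(b-1)\mu\sigma^2.$$

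Define

$$L=s^2+\frac3{2\nu}\|u\|^2.$$

Since $\dot\rho=\nu a-v$ and $v=\omega\nu a$,

$$\tfrac12\dot\rho L-\dot L\ \ge\ \mathcal Q:=\tfrac12(\nu a-v)s^2+2\mu s\sigma+\tfrac34(1+\omega)a\|u\|^2-\tfrac37\omega\mu\sigma^2.$$

We show that $\mathcal Q$ is positive definite. The coefficient of $\|u_\perp\|^2$ is positive. By $a\Delta\ge v$, the remaining part is at least $v$ times

$$\tfrac34(1+\omega)(\sigma-s)^2+\frac{1-\omega}{2\omega}s^2+z\big(2s\sigma-\tfrac37\omega\sigma^2\big),\qquad z=\frac\mu v\in[\tfrac23,2].$$

This form in $(s,\sigma)$ is affine in $z$ and has a positive coefficient of $s^2$. It is enough to check its determinant at the two ends:

$$z=\tfrac23:\quad\frac3{8\omega}+\frac{26}{63}+\frac{\omega(31-12\omega)}{56};\qquad z=2:\quad\frac{21-80\omega+135\omega^2-36\omega^3}{56\omega}.$$

The first is positive under Eq. (F3). For $\omega\le1$, the numerator of the second is at least $21-80\omega+99\omega^2>0$. For $1\le\omega\le5/2$, it is positive because $135\omega-36\omega^2\ge99$.

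As $\Delta\to0$ we have $\mu=O(\Delta)$, $\omega=O(\Delta)$ and $|e|\le\|u\|/\sqrt\Delta$. Thus $\mathcal Q$ tends to the positive form $\nu s^2/2+3\|u\|^2/4$. By compactness, $\mathcal Q\ge cL$ on the whole range (F3), for some $c>0$. Hence $Le^{-\rho/2}$ decays exponentially. So does $L$, because $\rho$ is bounded above.

Integrating along segments of initial data shows that solutions of Eq. (F2) approach each other exponentially, uniformly on bounded sets. Comparing a solution with its shift by one period shows that the iterates of the period map form a Cauchy sequence. There is thus a unique periodic solution, and the derivative of the period map at it has spectral radius below one.

For $\beta=0$ the system is autonomous, and this solution is an equilibrium, one for each sign of $\hat y_0$. For $\beta>0$, the multiples $e^\rho\hat y(\tau)$ cover $E_j\setminus\{0\}$, so we obtain a single closed orbit. Periodicity of $\rho$ gives its period in the original time:

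$$T=\int_0^{2\pi/\beta}b\,d\tau=\frac{2\pi\alpha}\beta.$$

The time average of $a$ is $(2\pi/\beta)/T=1/\alpha$.

*Step 3: the remaining directions.* For $\beta=0$, Appendix D gives the spectrum. For $\beta>0$, choose the section by fixing the phase of the $E_j$ component. The derivative of the return map is block triangular. One block is that of Step 2. The other is $\exp[T(A/\alpha-1)]$ on $\bigoplus_{i\ne j}E_i$. In both cases we obtain hyperbolicity, Eq. (7), and local exponential stability in $H_j$.

Finally, start in $H_j\setminus H_{j+1}$, and let $e^\rho\hat y$ be the $E_j$ component of $y$. The other components of $y$ tend to zero. If $\rho\to-\infty$, then $y\to0$ and, by Eq. (F1), $w\to0$. This would give $\partial_\tau\rho\to\nu>0$, a contradiction.

Along a sequence of times, the state therefore approaches a bounded family of data for Eq. (F2). That family is attracted uniformly by Step 2. The trajectory thus comes arbitrarily close to $\Gamma_j^\infty$, and converges to it by local stability. ∎

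## Appendix G: Arbitrary initial conditions

Let $g<1$, and let $B_0$ bound the feedback $|U^*\phi(x)|$ on $\mathcal X$. Following Ref. [5], open the feedback loop:

$$\dot h=-h+J\phi(h)+M\kappa(t),\qquad|\kappa(t)|\le B_0. \tag{G1}$$

Let $\mathcal C\subset H$ be the closure of the set of states reached from $h=0$ with piecewise continuous inputs. It is forward invariant under Eq. (G1).

We use the Kuratowski measure of noncompactness $\mathfrak m$ [19]. It is the infimum of the diameters that allow a finite cover of a set. It vanishes exactly on relatively compact sets and is unchanged by taking closed convex hulls. Since

$$\mathcal C\subset gV\,\overline{\operatorname{conv}}\,\phi(\mathcal C)+M\{|\kappa|\le B_0\},$$

we have $\mathfrak m(\mathcal C)\le g\,\mathfrak m(\mathcal C)$. Hence $\mathcal C$ is compact.

**Lemma 5.** The closure of every forward trajectory of $\Phi_t$ in $\mathcal X$ meets $\mathcal C$.

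*Proof.* Let $x(t)$ be the trajectory, and let $h(t)\in\mathcal C$ solve Eq. (G1) from zero with $\kappa(t)=U^*\phi(x(t))$. Write $X=(X^1,X^2)=(x,h)$ and

$$\Psi^i(t)=\int_0^te^{-(t-s)}\phi(X^i(s))\,ds.$$

Fix $g<g'<1$ and $c=(1-g')/2$. Constants $C$ may depend on $\|x(0)\|$, but not on $T$, $\epsilon$ or the mesh $\eta$ introduced below.

We claim the following. For all $T>0$ and rational $\epsilon\in(0,1)$, there are functions $\pi^1,\pi^2:[0,T]\to\mathbb R^d$, bounded by $C$, such that

$$\big\|J[\Psi^i(t)-\Psi^{i'}(t')]\big\|\le g'\big\|\Psi^i(t)-\Psi^{i'}(t')\big\|+|\pi^i(t)-\pi^{i'}(t')|+C(e^{-ct}+e^{-ct'}), \tag{G2}$$

where the integer $d\ge0$ satisfies

$$d\le C\Big[\log\Big(1+\frac{\|x(T)-x(0)\|+Ce^{-cT}}\epsilon\Big)+\epsilon^2\Big]. \tag{G3}$$

In words, $J$ contracts along the trajectory except in $d$ directions, and a close return to the initial state removes these directions.

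*Step 1: a first moment bound.* We average a noisy version of the dynamics over the couplings, in the spirit of Ref. [8]. For a matrix $Y$ with $N$ rows, put $G(Y)=Y^TY/N$ and $\|Y\|^2=\operatorname{tr}G(Y)$. Let $\mathsf n_B(Y)$ be the density of independent $\mathcal N(0,B)$ rows. Define

$$\mathcal K(G,B)=\tfrac12\sum_i(\omega_i-1-\log\omega_i),$$

where the $\omega_i$ are the eigenvalues of $B^{-1}G$. Then

$$\mathsf n_B(Y)\,e^{N\mathcal K(G(Y),B)}=\mathsf n_{G(Y)}(Y). \tag{G4}$$

Fix a rational mesh $\eta<1$, times $t_k=k\eta$ for $k\le n$, and bounded rational inputs $\kappa_k$. Given $N\times2$ matrices $X_0,Z_0,\dots,Z_{n-1}$, define

$$X_{k+1}=(1-\eta)X_k+\eta(Z_k+M\kappa_k),$$

where the input is added to both columns. Put $\Sigma_k=\epsilon^2e^{-2ct_k}/\eta$, $Y=(M,X_0,Z)$, and

$$p(Y)=\mathsf n_1(X_0)\prod_k\mathsf n_{\Sigma_k}\big(Z_k-J\phi(X_k)\big).$$

Averaging $\mathsf n_1(M)p(Y)$ over $J$ gives $\mathsf n_B(Y)$, with

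$$B=1_R\oplus1_2\oplus B_Z,\qquad B_Z=g^2G\big(\phi(X_0),\dots,\phi(X_{n-1})\big)+\Sigma.$$

Here $\Sigma$ is diagonal with entries $\Sigma_k$. Write $\mathcal K(Y)=\mathcal K(G(Y),B)$, and for an integer $m$ define

$$I_N=\int p(Y)\,e^{N\mathcal K(Y)}\,\mathbf 1\{m^{-1}\le G(Y)\le m\}\,dX_0\,dZ.$$

By Eq. (G4), $\mathbb EI_N$ is the integral of $\mathsf n_{G(Y)}(Y)$ over the same constraint. For any $\vartheta>0$, cover this compact set of Gram matrices by finitely many cells on which $\mathcal K(G,B_i)\le\vartheta$ for a fixed $B_i$. Equation (G4) bounds the integral over each cell by $e^{N\vartheta}$.

Markov's inequality now gives $I_N\le e^{o(N)}$. This is a statement about $(J,M)$ alone, for countably many parameter values. We include it among those fixed in Appendix A.

*Step 2: noise around the given trajectory.* From now on $X_k$ is the noiseless scheme, with $Z_k=J\phi(X_k)$, started from a representative of $(x(0),0)$. Let $D_k$ act on each column by the slopes of that column of $X_k$. With fresh standard Gaussian matrices $\zeta,\zeta_k$, set

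$$\hat X_0=X_0+\epsilon\zeta,\qquad \hat Z_k=Z_k+JD_k(\hat X_k-X_k)+\sqrt{\Sigma_k}\,\zeta_k.$$

Let $\hat p$ be the density of $(\hat X_0,\hat Z)$, and put $\hat Y=(M,\hat X_0,\hat Z)$.

The differences $\hat X_k-X_k$ are centered Gaussian and evolve by the matrices $1-\eta+\eta JD_k$. Expanding a product of $l$ such matrices and using Lemma 1(b) bounds its $\|\cdot\|_4$ norm by $C(1-\eta+\eta g')^l$. The covariance $\Lambda_k$ of either column thus satisfies

$$(N^{-1}\operatorname{tr}\Lambda_k^2)^{1/2}\le C\epsilon^2e^{-2ct_k}.$$

This has two consequences. First, with probability tending to one,

$$\|\hat X_k-X_k\|\le C\epsilon e^{-ct_k},\qquad k\le n. \tag{G5}$$

Second, the Taylor remainder $\mathcal R_k=\phi(\hat X_k)-\phi(X_k)-D_k(\hat X_k-X_k)$ obeys $\mathbb E\|\mathcal R_k\|^2\le C\epsilon^4e^{-4ct_k}$.

We have $\hat Z_k-J\phi(\hat X_k)=\sqrt{\Sigma_k}\zeta_k-J\mathcal R_k$, and $\mathcal R_k$ is independent of $\zeta_k$. Therefore

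$$\frac1N\log\frac{\hat p}p(\hat Y)=\tfrac12(\|\hat X_0\|^2-2)-2\log\epsilon+\sum_k\frac{\|J\mathcal R_k\|^2}{2\Sigma_k}+o(1)$$

in probability. The sum has expectation at most $C\epsilon^2$.

Every column of $(\hat X_0,\hat Z)$ contains fresh noise. Hence $m^{-1}\le G(\hat Y)\le m$ with probability tending to one, for some $m$ independent of $N$. All these estimates, with the sum bounded by $C\epsilon^2$, hold together on an event of probability at least $1/2$.

Since $I_N$ is at least the expectation of $(p/\hat p)e^{N\mathcal K}$ over this event, it contains a realization with

$$\mathcal K(\hat Y)\le\tfrac12(\|\hat X_0\|^2-2)-2\log\epsilon+C\epsilon^2+o(1). \tag{G6}$$

*Step 3: proof of the claim.* Let $\varrho_i$ be the distance from column $i$ of $\hat X_0$ to the span of the columns of $M$ and $\hat Z$. The inequality $\det G(\hat Y)\le\det G(M)\det G(\hat Z)\,\varrho_1^2\varrho_2^2$ implies

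$$\mathcal K(\hat Y)\ge\mathcal K(G(\hat Z),B_Z)+\tfrac12(\|\hat X_0\|^2-2)-\log(\varrho_1\varrho_2).$$

We have $\varrho_2\le\epsilon+o(1)$. The span contains $\hat X_n^1-(1-\eta)^n\hat X_0^1$, so Eq. (G5) gives

$$\varrho_1\le\epsilon+\|X_n^1-X_0^1\|+Ce^{-ct_n}+o(1).$$

Combining with Eq. (G6),

$$\mathcal K(G(\hat Z),B_Z)\le\log\Big(1+\frac{\|X^1_n-X^1_0\|+Ce^{-ct_n}}\epsilon\Big)+C\epsilon^2+o(1).$$

The number $d$ of eigenvalues of $B_Z^{-1}G(\hat Z)$ above $(g'/g)^2$ is at most a constant times this quantity. Diagonalizing the two forms simultaneously gives a linear map $\pi$ into $\mathbb R^d$ such that, for every coefficient vector $\ell$,

$$\|\hat Z\ell\|\le\frac{g'}g(\ell^TB_Z\ell)^{1/2}+|\pi\ell|,\qquad|\pi\ell|\le\|\hat Z\ell\|.$$

Apply this to differences of the filters $\ell_k^i$ defined by

$$\hat Z\ell_k^i=\sum_{j<k}\eta(1-\eta)^{k-1-j}\hat Z_j^i.$$

These satisfy $(\ell_k^i)^T\Sigma\ell_k^i\le Ce^{-2ct_k}$. By the recursion and Eq. (G5), removing the hats changes the filtered inputs and the filtered rates by at most $Ce^{-ct_k}$.

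Let $N\to\infty$. Then let $\eta\to0$, with $t_n\to T$ and $\kappa_k$ approximating $\kappa(t_k)$ uniformly. The Euler scheme converges in $\mathcal X$. Taking pointwise limits of $\pi\ell_k^i$ along an ultrafilter proves Eqs. (G2) and (G3).

*Step 4: compactness and recurrence.* With $\epsilon=1/2$, the dimension $d$ is bounded independently of $T$. A further pointwise limit gives Eq. (G2) on $[0,\infty)$.

Let $\mathcal O$ be the forward orbit of $x$. Discarding a bounded time interval does not change $\mathfrak m$, and the values of $\pi^1$ and of $x-J\Psi^1$ lie in bounded finite-dimensional sets. Hence

$$\mathfrak m(\mathcal O)=\mathfrak m\{J\Psi^1(t)\}\le g'\,\mathfrak m\{\Psi^1(t)\}\le g'\,\mathfrak m(\mathcal O).$$

The last step uses $\Psi^1(t)\in\overline{\operatorname{conv}}(\phi(\mathcal O)\cup\{0\})$. So $\overline{\mathcal O}$ is compact, and by Birkhoff's recurrence theorem it contains a recurrent point.

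Apply the claim afresh, with this point as $x(0)$. Choose $\epsilon$ small and let $T\to\infty$ along return times. Then Eq. (G3) forces $d=0$. Equation (G2) with $i=1$, $i'=2$ and $t=t'$ gives

$$\|x(t)-h(t)\|\le g'\int_0^te^{-(t-s)}\|x(s)-h(s)\|\,ds+Ce^{-ct}.$$

Thus $\|x(t)-h(t)\|\to0$. Since $h(t)\in\mathcal C$ and $x(0)$ is recurrent, $x(0)\in\mathcal C$. ∎

## Appendix H: Proof of Theorem 2

Lemmas 4 and 2(a,b), together with Appendix D, give hyperbolic sets $\Gamma_j$ that represent $\Gamma_j^\infty$. This proves (i) and (ii).

For (iii), choose any trajectory for each $N$. Its $\omega$-limit set $\Omega_N$ is compact and invariant, and lies in the ball of radius $\|W\|$. Let $\Omega\subset\mathcal X$ consist of the points represented by sequences in the $\Omega_N$. This set is closed and invariant.

We use a version of the fact that an $\omega$-limit set has no proper attractor [20].

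**Lemma 6.** Let $\mathcal Z\subset\mathcal X$ be compact and meet $\Omega$. Suppose that

$$\operatorname{dist}(\Phi_tx,\mathcal Z)\le Ce^{-ct}\operatorname{dist}(x,\mathcal Z)$$

for all $t\ge0$ and all $x\in\Omega$ in a neighborhood of $\mathcal Z$. Then $\Omega\subset\mathcal Z$.

*Proof.* Choose $T$ with $Ce^{-cT}\le1/2$. For small $\epsilon$, take a finite $\epsilon/10$-net of $\mathcal Z$, and let $d_N$ be the distance to its representatives.

For most $N$, some point of $\Omega_N$ has $d_N<\epsilon/2$. Moreover, every $x\in\Omega_N$ with $d_N(x)\le\epsilon$ has $d_N(\Phi_Tx)<0.8\epsilon$. By compactness of $\Omega_N$, the latter implication also holds in a neighborhood of $\Omega_N$, and hence along the trajectory at late times.

The trajectory therefore has $d_N\le\epsilon$ at all times $t_0+kT$, for some $t_0$. Each point of $\Omega_N$ is then reached within time $T$ from a point of $\Omega_N$ with $d_N\le\epsilon$. So $\Omega$ lies within $C\epsilon$ of $\mathcal Z$. Let $\epsilon\to0$. ∎

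First take $\mathcal Z=\mathcal C$, which meets $\Omega$ by Lemma 5. Given $x$ near $h\in\mathcal C$, drive $h$ through Eq. (G1) with the feedback of $x(t)$. Their difference obeys $\dot u=-u+JD(t)u$, with $D(t)$ the matrix of difference quotients. By Eq. (B3), its norm halves after a fixed time if it starts small enough. Lemma 6 applies and gives $\Omega\subset\mathcal C\subset H$.

Next let $j\le K+1$ be maximal with $\Omega\subset H_j$.

- If $j=K+1$, Lemmas 4 and 6 give $\Omega=\{0\}$.
- Otherwise $\Omega$ contains a point of $H_j\setminus H_{j+1}$, whose trajectory converges to $\Gamma_j^\infty$. Lemmas 4 and 6 then give $\Omega\subset\Gamma_j^\infty$. If $\beta_j=0$, we apply Lemma 6 to the one equilibrium that is approached.

Thus $\Omega_N$ lies within $o(1)$ of a single equilibrium or of a single periodic orbit. Each of its points lies on a complete trajectory in $\Omega_N$. This trajectory yields a doubly infinite orbit of the time-one map or of the return map that stays within $o(1)$ of the corresponding fixed point. By Lemma 2(c), for most $N$ the set $\Omega_N$ is exactly the origin, one fixed point of some $\Gamma_j$, or a periodic orbit $\Gamma_j$. The trajectories were arbitrary, so this proves the first part of (iii).

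Finally, if $K\ge1$, the origin and the $\Gamma_j$ with $j\ge2$ are hyperbolic and unstable. Their stable manifolds have positive codimension and hence Lebesgue measure zero. All remaining trajectories converge to $\Gamma_1$. ∎
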